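# Minimax Optimality of Droop for Fault-Tolerant Control of Incrementally Passive Cyber-Physical Systems: Application to DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much a fault-tolerant controller must lose, in the worst case, when it is not told the faults. The plant is a power-preserving interconnection of incrementally passive subsystems with fault-independent storage functions. The cost is a sum of local, convex, superlinear functions and may include locally known actuator limits. The benchmark knows the plant and all faults in advance. Under a mild regularity condition, we give a finite-dimensional formula for the minimax regret rate over all causal deterministic controllers, and we show that memoryless local droop laws approach it. Hence memory, communication and active diagnosis cannot improve the worst case, whatever the dwell time, if unmeasured disturbances and arbitrarily slow plant modes are allowed. Over the class of nonnegative, $\mu$-strongly convex and $\ell$-smooth costs, the best competitive ratio is exactly $1+\chi\ell/\mu$, with $\chi$ an explicit function of the passivity margin. This value is also sharp for randomized output feedback. In DC microgrids with strictly dissipative loads and lines and a loss-normalized quadratic cost, saturated droop stays within a factor $(1+\sqrt2)/2$ of the benchmark.

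**Index Terms**—Fault-Tolerant Control, Passivity, Minimax Regret, Decentralized Control, Monotone Operators, Microgrids.

## I. Introduction

A networked cyber-physical system (CPS) is expected to keep operating close to its nominal point after components fail. Fault-tolerant control (FTC) offers two ways to achieve this. Passive FTC keeps one robust controller in place, whereas active FTC diagnoses the fault and redesigns the controller [2], [3]. The usual argument for active FTC is that a fixed controller loses performance as faults become larger or more numerous.

Syed, Machado and Schiffer [1] recently proposed an active scheme for power-preserving interconnections of strictly passive linear subsystems. They couple the plant to a primal-dual flow whose equilibrium is the constrained post-fault optimum. The flow is built from the post-fault matrices and disturbances, and consecutive faults are handled through a dwell time. In practice, the post-fault model must be extracted from measurements, for instance by probing [4]. This raises the question studied here. *If a controller knows only that the faulty network is still passive, how close can it get to the fully informed optimum, and which controller gets closest?*

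Several lines of work address parts of this question. Optimal competitive ratios against a clairvoyant benchmark are known for a known linear plant with quadratic cost [5], [6]. Related results cover linear-quadratic design with limited model information [7] and minimax adaptation over finitely many linear models [8]. Nonlinear time-varying feedback does not improve robust stabilization under certain unstructured uncertainties [9]. Some $H_2$ and $H_\infty$ problems for passive networks have simple optimal controllers [10]. Suboptimality bounds for communication-free feedback optimization are available under diagonal dominance [11]. For linear plants and identity weights, the ratio 2 obtained below is closely related to the gap-metric margin $1/\sqrt2$ of unit feedback around a passive plant; see [12] for that theory.

To our knowledge, no earlier work finds the minimax performance over all passive plants for general convex costs with actuator limits. We make the following contributions, under the assumptions of Sections II and III:

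- We compute the minimax regret rate over all causal deterministic controllers, including centralized and adaptive ones. Local droop laws approach it, with no dwell time and with actuator limits respected at all times (Theorem 1).
- For nonnegative separable costs that are strongly convex and smooth, as in [1], we find the exact worst-case competitive ratio. It does not depend on the size of the network or on the number and magnitude of the faults (Theorem 2).
- We derive an explicit law for DC microgrids subject to capacity losses, load changes and line degradation (Proposition 1).

### Notation

The Euclidean norm is $|\cdot|$, and $\|x\|_P^2=x^\top Px$. We write $t_+=\max(t,0)$. A tilde denotes the difference between two evaluations at the same time, as in $\tilde z=z-z'$. The function $\iota_{\mathcal U}$ equals $0$ on $\mathcal U$ and $+\infty$ elsewhere. The convex conjugate of $F$ is $F^*$. A map is nonexpansive if it is 1-Lipschitz.

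## II. CPS Model

### A. Subsystem dynamics and interconnection rule

Consider $N$ subsystems

$$\dot x_i=f_i(t,x_i,u_i,w_i),\qquad \mathrm{col}(y_i,\zeta_i)=G_i(t,x_i,u_i,w_i),\tag{1}$$

coupled through $w=\Omega(t)\zeta$. The control port of subsystem $i$ is $z_i=(u_i,y_i)\in\mathbb R^{m_i}\times\mathbb R^{m_i}$. Subsystems without states are allowed. The dependence on $t$ describes the entire history of faults and disturbances.

For a known passivity margin $\Delta_i\succeq0$, define the supply rate

$$s_i(z_i)=u_i^\top y_i-y_i^\top\Delta_iy_i .$$

**Assumption 1.** There are constant $P_i\succ0$ and $\gamma_0\ge0$ such that any two evaluations of (1) satisfy

$$\tilde x_i^\top P_i\tilde f_i\le-\gamma_0\|\tilde x_i\|_{P_i}^2+s_i(\tilde z_i)+\tilde w_i^\top\tilde\zeta_i.\qquad\square$$

**Assumption 2.** $\Omega(t)+\Omega(t)^\top=0$ for all $t$. $\square$

A plant satisfying both assumptions is called *admissible*. Assumption 1 asks for a single storage function for both ports and all faults. The microgrid of [1] has this property.

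### B. Compact CPS model

Stack the variables, and let $P=\mathrm{blkdiag}(P_i)$, $\Delta=\mathrm{blkdiag}(\Delta_i)$ and $s=\sum_is_i$. Solutions have absolutely continuous states and locally square-integrable port signals.

**Lemma 1.** Any two solutions of an admissible plant satisfy

$$\tfrac{d}{dt}\tfrac12\|\tilde x\|_P^2\le-\gamma_0\|\tilde x\|_P^2+s(\tilde z).\tag{2}$$

In particular, $\int_0^Ts(\tilde z)\,dt\ge0$ for solutions with the same initial state, and $s(\tilde z)\ge0$ for two steady states. $\square$

**Proof.** Sum the inequalities of Assumption 1 and use $\tilde w^\top\tilde\zeta=0$. $\blacksquare$

We will use the wave variables

$$a=\frac{u+(I-\Delta)y}{\sqrt2},\qquad b=\frac{(I+\Delta)y-u}{\sqrt2}.$$

They are local, invertible coordinates for $z$, so we also write $z=(a,b)$. We have

$$s(z)=\tfrac12|a|^2-\tfrac12|b|^2=\tfrac12z^\top\Pi z,\qquad \Pi=\begin{bmatrix}0&I\\ I&-2\Delta\end{bmatrix},$$

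where $\Pi$ is expressed in the coordinates $(u,y)$. The dual form is $s^\sharp(g)=\frac12g^\top\Pi^{-1}g=g_u^\top g_y+g_u^\top\Delta g_u$.

Most of our lower bounds need only *test plants* with one scalar state:

$$\dot x=-\gamma x+p^\top a+d,\qquad b=\beta+rx,\qquad \gamma>\tfrac12(|p|^2+|r|^2).\tag{3}$$

Here $\gamma,p,r,\beta$ are piecewise constant and $d$ is a disturbance. Between parameter changes, (3) is linear, time-invariant and strictly passive.

Test plants are admissible. Take static subsystems $b_i=\beta_i+r_iw_i$ and $\zeta_i=\frac12(|p_i|^2+|r_i|^2)w_i-p_i^\top a_i$. For these, $s_i(\tilde z_i)+\tilde w_i\tilde\zeta_i=\frac12|\tilde a_i-p_i\tilde w_i|^2\ge0$. Add to the first subsystem the storage element $\dot x=-(\gamma-\frac12|p|^2-\frac12|r|^2)x+w_0+d$, $\zeta_0=x$. Then set $w_i=\zeta_0$ and $w_0=-\sum_{i\ge1}\zeta_i$.

**Lemma 2.** If $s(z-z')>0$, some time-invariant test plant has both $z$ and $z'$ as steady-state port values. $\square$

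**Proof.** Take $p=a'-a$, $r=b'-b$, $\gamma=|p|^2$, $\beta=b$ and $d=-p^\top a$. Then $|p|>|r|$, and the steady states are $x=0$ and $x=1$. $\blacksquare$

## III. Problem Statement and Solution Approach

### A. Problem Statement

Subsystem $i$ has a piecewise constant mode $\theta_i(t)$ in a finite set. The mode is known locally and records, for example, the current actuator limits. The functions in (1), the state dimensions, and $P$ and $\Omega$ are unknown.

The controller pays $J^\theta(z)=\sum_iJ_i^{\theta_i}(z_i)$, and the benchmark pays $H^\theta(z)=\sum_iH_i^{\theta_i}(z_i)$. The value $+\infty$ encodes constraints.

**Assumption 3.** All $J_i^{\theta_i}$ and $H_i^{\theta_i}$ are nonnegative, closed, proper and convex. Moreover, $J_i^{\theta_i}(z_i)/|z_i|\to\infty$ as $|z_i|\to\infty$. $\square$

The next assumption is used only for lower bounds.

**Assumption 4.** For each $i$ and $\theta_i$, there is a $u_i$ such that $H_i^{\theta_i}(u_i,\cdot)$ is finite on a nonempty open set. For at least one pair $(i,\theta_i)$, the domain of $H_i^{\theta_i}$ has nonempty interior. $\square$

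Thus stuck actuators are allowed, provided that some subsystem can move its inputs in some mode. The regret of a closed-loop solution $z$ is

$$\mathrm{Reg}(T)=\int_0^TJ^{\theta(t)}(z)\,dt-\inf_{z'}\int_0^TH^{\theta(t)}(z')\,dt.$$

The infimum is over all solutions of the same plant from the same initial state. If it is infinite, we set $\mathrm{Reg}(T)=-\infty$. The benchmark is therefore at least as good as any active FTC scheme with perfect, instantaneous diagnosis.

With $H=J$ we obtain additive regret. With $H=\rho J$, nonpositive regret means that the competitive ratio is at most $\rho$.

Controllers are arbitrary causal laws, possibly centralized, nonlinear and time-varying. We require only that they produce a unique closed-loop solution with the plants used in the lower bounds. Our goal is to determine

$$\inf_{\text{deterministic controllers}}\ \sup\ \limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}T,\tag{4}$$

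where the supremum is over admissible plants, mode signals and closed-loop solutions.

### B. Solution Approach

By Lemma 1, the actual and benchmark trajectories satisfy one integral inequality. We attach a multiplier $\lambda$ to it and obtain a static problem at each port. Two steps remain.

First, the static problem must have a solution that can be connected stably to every admissible plant. We obtain one by adapting Fitzpatrick-function arguments from [13], [14].

Second, a single multiplier must lose nothing against any controller. We prove this by constructing faults that remain invisible to the controller while letting the benchmark store and release energy. This step draws on ideas from approachability [15] and the lossless S-procedure [16].

## IV. Proposed Passive FTC Scheme

### A. Derivation of the local certificates

For $\lambda>0$, define

$$\Phi_i^{\theta_i}(z_i)=J_i^{\theta_i}(z_i)+\sup_{z_i'}\big[\lambda s_i(z_i-z_i')-H_i^{\theta_i}(z_i')\big],\tag{5}$$

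$$v_i^{\theta_i}(\lambda)=\sup_{b_i}\inf_{a_i}\Phi_i^{\theta_i}(a_i,b_i),\qquad v(\lambda)=\sum_{i=1}^N\max_{\theta_i}v_i^{\theta_i}(\lambda),\qquad v^\star=\inf_{\lambda>0}v(\lambda).\tag{6}$$

Each $v_i^{\theta_i}(\lambda)$ exceeds $-\infty$, because $s_i(z_i-z_i')\ge-\frac12|b_i-b_i'|^2$. With $\Phi^\theta=\sum_i\Phi_i^{\theta_i}$, separability gives $v(\lambda)=\max_\theta\sup_b\inf_a\Phi^\theta(a,b)$.

A minimizer $a_i$ in (6) need not be a nonexpansive function of $b_i$. The next lemma shows that imposing this property does not increase the value.

**Lemma 3.** Let $F$ be closed, proper and convex, and let $\mathrm{val}(F)=\sup_b\inf_a(F+s)(a,b)$. Then

$$\mathrm{val}(F)=\sup_g\big[-F^*(g)-s^\sharp(g)\big].\tag{7}$$

If $\mathrm{val}(F)\le c<\infty$, there is a nonexpansive map $K$ such that $(F+s)(K(b),b)\le c$ for all $b$. Its graph can be made to contain any one prescribed point at which $F+s\le c$. $\square$

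**Proof.** See Appendix A. $\blacksquare$

**Lemma 4.** Fix $i$ and $\theta_i$, and omit these indices. If Assumption 3 holds and $H-\lambda s$ is convex, then the local value in (6) equals

$$\sup_g\big[H^*(g)-J^*(g)-s^\sharp(g)/\lambda\big].\qquad\square\tag{8}$$

**Proof.** See Appendix B. $\blacksquare$

### B. Droop-based interconnection

Fix $\lambda$ with $v(\lambda)<\infty$. The difference $s_i(z_i-z_i')-s_i(z_i)$ is affine in $z_i$. Hence $F=\Phi_i^{\theta_i}/\lambda-s_i$ is closed, proper and convex. Lemma 3 yields nonexpansive maps $K_i^{\theta_i}$ on whose graphs $\Phi_i^{\theta_i}\le v_i^{\theta_i}(\lambda)$. The proposed controller is

$$a_i=K_i^{\theta_i}(b_i),\qquad i=1,\dots,N.\tag{9}$$

By Minty's correspondence [17], (9) is equivalent to $u_i\in\Delta_iy_i-M_i^{\theta_i}(y_i)$ with $M_i^{\theta_i}$ maximal monotone. We call this a *droop law*. It is memoryless and local, and it is incrementally passive up to the plant's margin $\Delta_i$. Since $J_i^{\theta_i}$ is finite on its graph, the constraints hold at all times.

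**Remark 1.** With a test plant, (9) gives a Lipschitz differential equation. Solutions also exist for admissible plants $\dot x=Ax+Bu+d$, $y=Cx$ with piecewise constant coefficients, the form used in [1].

To see this, fix $z_i'$ in (5). Superlinearity shows that $M_i^{\theta_i}$ is bounded on bounded sets. A maximal monotone operator with this property has full domain and is upper semicontinuous with compact convex values [17]. The closed-loop inclusion therefore has local solutions [18]. Comparing with $x'=0$ and a fixed $u'\in-M(0)$ in Assumption 1 gives $x^\top P\dot x\le x^\top P(Bu'+d)$, which excludes finite escape. $\square$

## V. Closed-Loop Stability and Minimax Optimality

**Theorem 1.** Let Assumptions 1–3 hold. For parts (b) and (c), let Assumption 4 hold as well.

**(a)** If $v(\lambda)<\infty$, then (9) guarantees

$$\mathrm{Reg}(T)\le v(\lambda)T\qquad\text{for all }T\ge0,$$

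for every admissible plant and mode signal. Any two closed-loop solutions satisfy $\|\tilde x(t)\|_P\le e^{-\gamma_0t}\|\tilde x(0)\|_P$. If the plant and modes are time-invariant, then $J^\theta(\bar z)\le H^\theta(\bar z')+v(\lambda)$ for every closed-loop equilibrium $\bar z$ and every plant steady state $\bar z'$.

**(b)** Let $c<v^\star$, and choose any dwell time $h>0$ and any $\nu>0$. There is a constant $C$ with the following property. For every causal deterministic controller, even one measuring the full state, there are a test plant and a mode signal such that

$$\mathrm{Reg}(T)\ge cT-C\qquad\text{for all }T\ge0.$$

The quantities $\theta,\gamma,p,r,\beta$ change only at multiples of $h$, and $|d(t)|\le\nu|a(t)|$.

**(c)** Consider a time-invariant controller that measures the ports and modes of the $N$ subsystems. Suppose that it has an equilibrium with each static plant $b=\beta$ in each mode. For every $c<v^\star$, there are an integer $n$, constant modes and a time-invariant test plant with $nN$ subsystems with the following property. Under $n$ copies of the controller, some equilibrium has a cost exceeding the optimal steady-state benchmark cost by more than $nc$.

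In particular, under Assumptions 1–4 the minimax value (4) equals $v^\star$, and it is unchanged if only droop laws are allowed. $\square$

**Proof.** (a) On the graph of (9), definitions (5) and (6) give

$$J^\theta(z)+\lambda s(z-z')\le H^\theta(z')+v(\lambda)\qquad\text{for all }z'.$$

Both cost bounds now follow from Lemma 1. Two closed-loop solutions satisfy $|\tilde a|\le|\tilde b|$, so $s(\tilde z)\le0$. Inequality (2) then gives the contraction estimate.

(b) See Appendix C.

(c) By Assumption 4, there are a mode $\theta^0$ and points

$$z^\pm=(a^0\pm e_0,\ b^0)\in\mathrm{dom}\,H^{\theta^0},\qquad e_0\ne0.\tag{10}$$

Let $\mathcal S\subset\mathbb R^2$ consist of all pairs $(\varrho,\sigma)$ with

$$\varrho\le J^\theta(z)-H^\theta(z')-c,\qquad \sigma=s(z-z'),$$

where $z$ is an equilibrium port value of the controller in some mode $\theta$, and $z'\in\mathrm{dom}\,H^\theta$.

For every nonzero $(\alpha,\lambda)\ge0$, the function $\alpha\varrho+\lambda\sigma$ is positive somewhere on $\mathcal S$:

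- If $\alpha,\lambda>0$, use $v(\lambda/\alpha)>c$.
- If $\lambda=0$, take $|\beta|$ large.
- If $\alpha=0$, take $\beta=b^0$ and note that $s(z-z^+)+s(z-z^-)\ge|e_0|^2$.

By separation, the convex hull of $\mathcal S$ meets the open positive quadrant. The convex combination can be chosen with rational weights. We thus obtain $n$ triples $(\theta^j,z^j,z'^j)$ such that

$$\sum_js(z^j-z'^j)>0,\qquad \sum_j\big[J^{\theta^j}(z^j)-H^{\theta^j}(z'^j)\big]>nc.$$

Lemma 2, applied to the stacked vectors, provides the plant. $\blacksquare$

If $\gamma_0>0$, the closed loop is time-invariant after the last fault, and solutions exist from every state, part (a) and Banach's theorem give a unique, globally exponentially stable equilibrium.

We now evaluate the minimax performance for smooth, strongly convex costs.

**Theorem 2.** Let $\Delta=\delta I$ and $k=\sqrt{1+\delta^2}-\delta$. Suppose that each local cost has the form $J_0(z_i)+\iota_{\mathcal U}(u_i)$, where $J_0\ge0$ is $\mu$-strongly convex and $\ell$-smooth, and $\mathcal U$ is nonempty, closed and convex. Both may depend on $i$ and $\theta_i$. Set

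$$\rho=1+\chi\frac\ell\mu,\qquad \chi=\begin{cases}k^2&\text{without input constraints},\\ k/(2\delta)&\text{with arbitrary sets }\mathcal U\text{ and }\delta>0.\end{cases}\tag{11}$$

**(a)** Some droop law has competitive ratio at most $\rho$ for every admissible plant, on every horizon and in steady state.

In each case of (11), the class contains a quadratic cost with two scalar ports for which the following holds for every $\rho'<\rho$.

**(b)** For every $h>0$ and $C$, there are a horizon and a random admissible plant, with faults only at multiples of $h$, on which every causal, possibly randomized, controller using port measurements has expected cost above $\rho'$ times the expected optimal cost plus $C$. The distribution of the plant does not depend on the controller.

**(c)** Suppose that a time-invariant controller using port measurements has an equilibrium with every static affine admissible plant whose nonzero increments satisfy $s(\tilde z)>0$. Then, with some time-invariant test plant, it has an equilibrium whose cost exceeds $\rho'$ times the optimal steady-state cost. $\square$

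**Proof.** (a) Take $H=\rho J$ and $\lambda=\rho\mu/k$, and consider one subsystem in one mode. The eigenvalues of $\Pi$ are $k$ and $-1/k$. Hence $H-\lambda s$ is convex and Lemma 4 applies.

Write $|g|_\circ=|g|$ in the unconstrained case and $|g|_\circ=|g_y|$ otherwise. The function $J_0^*$ is $1/\ell$-strongly convex, and

$$J^*(g)=\min_\xi\big[J_0^*(g_u-\xi,g_y)+\iota_{\mathcal U}^*(\xi)\big].$$

Thus $\psi=J^*-|\cdot|_\circ^2/(2\ell)$ is convex in both cases. Since $\psi(0)=-\inf J\le0$, we have $\rho\psi(g/\rho)\le\psi(g)$. Using $H^*(g)=\rho J^*(g/\rho)$, this becomes

$$H^*(g)-J^*(g)\le-\frac{\rho-1}{2\ell\rho}|g|_\circ^2.$$

Moreover, $-s^\sharp(g)\le\frac k2|g|^2$, and $-s^\sharp(g)\le|g_y|^2/(4\delta)$ when $\delta>0$. In both cases,

$$-\frac{s^\sharp(g)}\lambda\le\frac{\chi}{2\mu\rho}|g|_\circ^2.$$

By (11), the two right-hand sides sum to zero. Hence $v(\lambda)\le0$, and Theorem 1(a) applies.

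(b), (c) See Appendix D. $\blacksquare$

The optimal ratio can also be computed for each individual quadratic cost.

**Corollary 1.** Let $J=\frac12z^\top Qz$ be separable, with $Q\succ0$, one mode and no constraints. Let $\pi_+$ be the largest eigenvalue of $Q^{-1}\Pi$, and let $-\pi_-$ be its negative eigenvalue closest to zero. For $H=\rho J$ with $\rho>0$, we have $v^\star=0$ if $\rho\ge1+\pi_+/\pi_-$, and $v^\star=\infty$ otherwise. For $\Delta=0$ and $J=\frac12\|u\|_{K_u}^2+\frac12\|y\|_{K_y}^2$, this threshold is

$$1+\sqrt{\lambda_{\max}(K_uK_y)/\lambda_{\min}(K_uK_y)}.\qquad\square$$

**Proof.** If $\lambda\pi_+>\rho$, some supremum in (5) is identically infinite. Otherwise, summing (8) over the subsystems gives

$$v(\lambda)=\sup_g\tfrac12g^\top\big[(1/\rho-1)Q^{-1}-\Pi^{-1}/\lambda\big]g.$$

This is zero if $1-1/\rho\ge1/(\lambda\pi_-)$ and infinite otherwise. The best choice is $\lambda=\rho/\pi_+$. In the special case, the eigenvalues are $\pm\lambda_j(K_uK_y)^{-1/2}$. $\blacksquare$

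**Remark 2.** A diagnosis can still be used. Suppose that an active scheme such as [1] proposes a steady state $\bar z$ in mode $\theta$, with $\Phi^\theta(\bar z)<\infty$. Lemma 3 gives droop laws through the points $\bar z_i$. If $\bar z$ is a true steady state and $\gamma_0>0$, the plant state converges to it exponentially. If the diagnosis is wrong, the regret rate of these laws in that mode is still at most $\sum_i\max\{v_i^{\theta_i}(\lambda),\Phi_i^{\theta_i}(\bar z_i)\}$. $\square$

**Remark 3.** The plants in Theorem 1(b) have a mode that is slow compared with $h$. The theorem does not say that probing is useless for one permanent fault with constant loads. Also, by Remark 1, a finite $v^\star$ requires every output value to be feasible for $J$. Hard output limits therefore cannot be guaranteed against all admissible faults. They can be imposed in $H$ and penalized in $J$. $\square$

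## VI. Application to DC Microgrids

### A. System Model

Consider capacitive buses and inductive branches with incidence matrix $\mathcal B$:

$$\begin{aligned}C_j\dot V_j&=-\psi_j(t,V_j)+i_j-(\mathcal BI)_j&&\text{for each bus }j,\\ L_j\dot I_j&=-\psi_j(t,I_j)+v_{\mathrm s,j}+(\mathcal B^\top V)_j&&\text{for each branch }j.\end{aligned}\tag{12}$$

A voltage-following unit injects the current $i_j$. A voltage-setting unit applies $v_{\mathrm s,j}$ through its own feeder. The load and line characteristics $\psi_j(t,\cdot)$ are unknown and may be nonlinear and time-varying. We assume that their slopes are at least $\delta_j>0$.

Let $u_j$ and $y_j$ be the deviations of the source and the state of element $j$ from their pre-fault values. Assumptions 1 and 2 hold with $\Delta_j=\delta_j$ and the physical energy as storage function. Let $\mathcal A$ be the nonempty set of actuated elements. For $j\in\mathcal A$, we require $u_j\in\mathcal U_j(t)$, a locally known nonempty closed interval. For $j\notin\mathcal A$, we set $\mathcal U_j=\{0\}$.

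### B. Fault Scenario and Performance Guarantee

Faults may change $\psi_j$ and $\mathcal U_j$ at any time. After a capacity loss, $\mathcal U_j$ need not contain zero. The cost is $J=\frac12\sum_j(R_ju_j^2+Q_jy_j^2)$ with $R_j,Q_j>0$, and the benchmark obeys the same input limits.

**Proposition 1.** Define

$$\tau=\min_{j\in\mathcal A}\Big(R_j\delta_j+\sqrt{R_j^2\delta_j^2+R_jQ_j}\Big),\qquad B_j=Q_j+2\tau\delta_j.$$

The saturated droop law

$$u_j=\mathrm{proj}_{\mathcal U_j(t)}\Big(-\frac{\tau Q_j}{R_jB_j}\,y_j\Big)\tag{13}$$

makes (12) incrementally exponentially stable. Its competitive ratio, on every horizon and in steady state, is at most $\rho=1+\max_jQ_j/(2\tau\delta_j)$. $\square$

**Proof.** Omit $j$, and let $\tilde z=z-z'$ with $u'\in\mathcal U$. Put $\eta=\tilde y-\tau\tilde u/B$. Expanding gives

$$J(z')-\tau s(\tilde z)=J(z)-\Big(Ru+\frac{\tau Q}By\Big)\tilde u+\frac12\Big(R-\frac{\tau^2}B\Big)\tilde u^2+\frac B2\eta^2-Qy\eta.$$

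The projection implies $(Ru+\tau Qy/B)\tilde u\le0$. For actuated elements $\tau^2\le RB$, and for the others $\tilde u=0$. Minimizing over $\eta$ yields

$$J(z')-\tau s(\tilde z)\ge J(z)-\frac{Q^2y^2}{2B}\ge\Big(1-\frac QB\Big)J(z)\ge\frac{J(z)}\rho.$$

Sum over $j$ and apply Lemma 1. Two closed-loop solutions satisfy $\tilde u_j\tilde y_j\le0$, so their incremental energy decreases at rate at least $\sum_j\delta_j\tilde y_j^2$. Since $y$ contains all states, the decay is exponential. $\blacksquare$

For the loss-normalized weights $Q_j=\delta_j$ and $R_j=1/\delta_j$, the gain in (13) is $(\sqrt2-1)\delta_j$, and

$$\rho=\frac{1+\sqrt2}2\approx1.207.$$

After rescaling each port, this is (11) with $\delta=\mu=\ell=1$. It is therefore sharp over admissible plants. We do not claim sharpness within the smaller class (12).

As an example, take two buses with unit conductances joined by a unit resistance, and let a fault impose $u_2\le-1$. In steady state, $2J=\frac53(u_1^2+u_2^2)+\frac23u_1u_2$. The optimum is $u=(0.2,-1)$, with $J=0.8$. The law (13) gives $u\approx(0.108,-1)$ and $J\approx0.807$.

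## VII. Conclusions

For incrementally passive networks with separable convex costs satisfying Assumptions 3 and 4, we have found the exact worst-case price of not knowing the faults. Among deterministic controllers, local droop laws suffice to approach it. For smooth, strongly convex costs, the price is an explicit constant factor that randomized output feedback cannot improve over that class. Three cases remain open: the randomized minimax value for each individual cost, plants with known bounds on their time constants, and networks of the form (12).

## Appendix

### A. Proof of Lemma 3

The selection argument is a finite-dimensional version of the reasoning in [13]. We give it in full.

*Step 1: the identity (7).* Let $\varphi(b)=\inf_a[F(a,b)+\frac12|a|^2]$. Since $F$ has an affine minorant, the infimum is attained whenever it is finite, and $\varphi$ is closed, proper and convex. Fenchel's sum rule gives

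$$\varphi^*(g_b)=\min_{g_a}\big[F^*(g_a,g_b)+\tfrac12|g_a|^2\big],$$

where $(g_a,g_b)$ are the coordinates dual to $(a,b)$. From $\varphi=\varphi^{**}$ we get

$$\inf_a(F+s)(a,b)=\sup_g\big[g_b^\top b-\tfrac12|b|^2-\tfrac12|g_a|^2-F^*(g)\big].$$

Taking the supremum over $b$ proves (7), because $s^\sharp(g)=\frac12|g_a|^2-\frac12|g_b|^2$.

*Step 2: adding one point.* Subtracting $c$ from $F$, assume that $c=0$. By (7), $\mathrm{val}(F)\le0$ is equivalent to $F^*\ge-s^\sharp$. Let $(F+s)(\bar z)\le0$, and define

$$A(z)=s(z-\bar z)-s(z),\qquad F_1=\max(F,A).$$

The function $F_1$ is closed, proper and convex. We claim that $\mathrm{val}(F_1)\le0$.

The function $A$ is affine. Its conjugate is finite only at $\bar g=-\Pi\bar z$, where it equals $-s^\sharp(\bar g)$. The conjugate $F_1^*$ is the closed convex hull of $\min(F^*,A^*)$ [19, Thm. 16.5]. Since $s^\sharp$ is continuous, it suffices to show that

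$$tF^*(g)-(1-t)s^\sharp(\bar g)+s^\sharp\big(tg+(1-t)\bar g\big)\ge0$$

for $g\in\mathrm{dom}\,F^*$ and $t\in[0,1]$. The left-hand side equals

$$t\big[F^*(g)+s^\sharp(g)-(1-t)s^\sharp(g-\bar g)\big].$$

The bracket is affine in $t$ and is nonnegative at $t=1$. At $t=0$, it equals

$$F^*(g)-g^\top\bar z-s(\bar z)\ge-(F+s)(\bar z)\ge0.$$

This proves the claim.

*Step 3: selection.* The inequality $(F_1+s)(z)\le0$ holds exactly when $(F+s)(z)\le0$ and $|a-\bar a|\le|b-\bar b|$. If a point is prescribed, apply Step 2 to it first.

Now take a dense sequence $b^1,b^2,\dots$. At stage $j$, choose $a^j$ to minimize the sum of the current function and $s$ at $b^j$. The minimum is nonpositive, so Step 2 applies to $(a^j,b^j)$. By induction, $(F+s)(a^j,b^j)\le0$ and $|a^j-a^l|\le|b^j-b^l|$ for all $j,l$. Extend the map $b^j\mapsto a^j$ by continuity. Lower semicontinuity of $F$ preserves the first inequality. $\blacksquare$

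### B. Proof of Lemma 4

Let $F=\Phi/\lambda-s$, and define

$$\Xi(\xi)=\inf_{z'}\big[J^*(\xi+\lambda\Pi z')+H(z')-\lambda s(z')\big].$$

Direct conjugation gives $\Xi^*=\lambda F$. The function $\Xi$ is convex. It is nowhere $+\infty$, because superlinearity makes $J^*$ finite. Hence $\Xi$ is either finite everywhere or identically $-\infty$.

In the first case, $\Xi=(\lambda F)^*$, and (7) shows that the local value equals $\sup_\xi[-\Xi(\xi)-s^\sharp(\xi)/\lambda]$. In the second case, $F\equiv+\infty$, and the same equality holds with both sides infinite.

Substitute $g=\xi+\lambda\Pi z'$ and use

$$s^\sharp(g-\lambda\Pi z')/\lambda=s^\sharp(g)/\lambda-g^\top z'+\lambda s(z').$$

The value becomes $\sup_{g,z'}[g^\top z'-H(z')-J^*(g)-s^\sharp(g)/\lambda]$, which is (8). $\blacksquare$

### C. Proof of Theorem 1(b)

Call $z'=(u',y')$ *regular* for $\theta$ if $H^\theta(u',\cdot)$ is finite, and hence continuous, near $y'$. Regular points exist by Assumption 4. Moving any point of $\mathrm{dom}\,H^\theta$ slightly toward a regular point makes it regular. By convexity, the supremum defining $\Phi^\theta$ can therefore be restricted to regular points.

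We first reduce the construction to finitely many choices.

**Proposition 2.** Let $c'<v^\star$ and $\Lambda>0$. There is a finite list of triples $(\theta,\beta,\mathcal Z)$, each $\mathcal Z$ a finite set of regular points for $\theta$, with the following property. For every $\lambda\in[0,\Lambda]$, some triple satisfies

$$\max_{z'\in\mathcal Z}\big[J^\theta(a,\beta)-H^\theta(z')+\lambda s\big((a,\beta)-z'\big)\big]>c'\quad\text{for all }a.\qquad\square\tag{14}$$

**Proof.** Fix $\lambda_0\in[0,\Lambda]$. There is a pair $(\theta,\beta)$ such that, for each $a$, some regular $z'$ makes the bracket exceed $c'$ at $\lambda_0$. For $\lambda_0>0$, this follows from $v(\lambda_0)>c'$. For $\lambda_0=0$, take $|\beta|$ large.

The cost $J^\theta$ is coercive, and $s((a,\beta)-z')\ge-\frac12|\beta-b'|^2$. Hence one fixed regular point works for all $\lambda\in[0,\Lambda]$ and all $a$ outside some closed ball.

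For each $z'$, the bracket is lower semicontinuous in $(a,\lambda)$. By compactness of the ball, finitely many regular points suffice on it, for all $\lambda$ in a neighborhood of $\lambda_0$. Finitely many such neighborhoods cover $[0,\Lambda]$. $\blacksquare$

**Proof of Theorem 1(b).** Choose $\varepsilon>0$ with $c+\varepsilon<v^\star$. With $z^\pm$ from (10), set

$$L=\big(1+|c|+\max_\pm H^{\theta^0}(z^\pm)\big)\big(h+2/|e_0|^2\big),\qquad \Lambda=16L.$$

Apply Proposition 2 with $c'=c+\varepsilon$. Let $X_*\ge1$ be a large constant, to be fixed below, and put $E_*=X_*^2/2$.

*Step 1: hiding the faults.* We construct the plant successively on the intervals $\mathcal I_j=[jh,(j+1)h)$, starting from $x(0)=0$. On each interval, we first choose $(\theta,\beta)$. Let $a(\cdot)$ be the controller's response to $x\equiv0$ and $b=\beta$. It is determined by the choices made so far.

We then choose $\gamma,p,r$ and set $d(t)=-p^\top a(t)$. With this disturbance, $x\equiv0$ and $b=\beta$ solve (3). By uniqueness, $a(\cdot)$ is the actual closed-loop response.

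The result is one fixed fault history, and the benchmark faces the same function $d$. Its state satisfies

$$\dot x'=-\gamma x'+p^\top\big(a'(t)-a(t)\big),\qquad b'(t)=\beta+rx'(t),\qquad x'(0)=0.\tag{15}$$

Write $X_j=x'(jh)$ and $E_j=X_j^2/2$. Define the excess cost

$$D_j=\int_{\mathcal I_j}\big[J^\theta(z(t))-H^\theta(z'(t))-c\big]dt.$$

We alternate between two phases, starting with charging.

*Step 2: charging, until $X_j\ge X_*$.* Choose $\theta=\theta^0$, $\beta=b^0$, $r=0$, $p=\pm e_0/X_*$ and $\gamma=\frac34|p|^2$. The benchmark applies the input of $z^\pm$, with the same sign. Its port value is then exactly $z^\pm$, and

$$\dot x'=-\gamma\big(x'-\tfrac43X_*\big)\pm e_0^\top\big(a^0-a(t)\big)/X_*.$$

Choose the sign so that the last term contributes a nonnegative amount to $X_{j+1}$. Then

$$X_{j+1}\ge e^{-\gamma h}X_j+\tfrac43X_*(1-e^{-\gamma h}).$$

From any nonnegative state, the phase lasts at most $h+\ln4/\gamma\le(h+2/|e_0|^2)X_*^2$. Since $J\ge0$, the sum of $D_j$ over any part of the phase is at least $-LX_*^2$.

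*Step 3: playing, while $E_j\ge E_*/2$.* Put $X=X_j$ and $\lambda=\Lambda(1-E_j/E_*)_+$. Choose $(\theta,\beta,\mathcal Z)$ satisfying (14) for this $\lambda$.

By Assumption 3, $J^\theta(a,b)\ge|a|-C_1$ for some constant $C_1$. Fix $U$ so large that

$$U-C_1-H^\theta(z')-\tfrac\Lambda2|b'-\beta|^2>c+\varepsilon$$

for all entries of the finite list. Let $\bar a$ be the mean of $a$ on $\mathcal I_j$. There are two cases:

- If the mean of $|a|$ is at most $U$, choose $z'=(a',b')\in\mathcal Z$ attaining the maximum in (14) at $\bar a$, and put $e=a'-\bar a$.
- Otherwise, choose any $z'\in\mathcal Z$ and put $e=0$.

Let $\sigma=\frac12|e|^2-\frac12|b'-\beta|^2$. Jensen's inequality in the first case, and the choice of $U$ in the second, give

$$\frac1h\int_{\mathcal I_j}J^\theta(z(t))\,dt-H^\theta(z')+\lambda\sigma>c+\varepsilon.\tag{16}$$

Set

$$p=\frac eX,\qquad r=\frac{b'-\beta}X,\qquad \gamma=\tfrac12(|p|^2+|r|^2)+X^{-4}.$$

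The benchmark applies the constant input $u'$ of $z'$. Put $\eta=x'-X$ and $W=(I-\Delta)(I+\Delta)^{-1}$. Then $b'(t)=b'+r\eta$ and $a'(t)=a'+Wr\eta$. Equation (15) becomes

$$\dot\eta=-(\gamma-p^\top Wr)\eta+\big[-\gamma X+p^\top(a'-a(t))\big],\qquad \eta(jh)=0.$$

The constants implied below depend only on the finite list, $U$, $h$, $\Lambda$ and $\Delta$. The coefficient of $\eta$ is $O(X^{-2})$. In both cases, the forcing term has $L^1$ norm $O(X^{-1})$ and integral $h\sigma/X-hX^{-3}$. Gronwall's inequality gives

$$\sup_{\mathcal I_j}|\eta|=O(X^{-1}),\qquad X_{j+1}-X_j=h\sigma/X+O(X^{-3}).$$

Consequently,

$$E_{j+1}-E_j=h\sigma+O(X_*^{-2}),\tag{17}$$

and $X_{j+1}>0$ when $X_*$ is large. Also, $y'(t)-y'=O(X_*^{-2})$. By regularity, $H^\theta(z'(t))\le H^\theta(z')+\varepsilon/2$ for large $X_*$. Thus (16) yields

$$D_j\ge h\varepsilon/2-\lambda h\sigma.\tag{18}$$

*Step 4: summation.* Define

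$$\Psi(E)=\tfrac12\Lambda E_*(1-E/E_*)_+^2.$$

Its derivative at $E_j$ is $-\lambda$, and $\Psi'$ is Lipschitz with constant $\Lambda/E_*$. Since $\sigma$ is bounded, (17) implies

$$\Psi(E_{j+1})-\Psi(E_j)\le-\lambda h\sigma+O(X_*^{-2}).$$

Fix $X_*$ large enough for the preceding estimates, for this remainder to be at most $h\varepsilon/2$, and for $|p|\le\nu$ in both phases. This choice does not depend on the controller. By (18), every playing interval satisfies

$$D_j\ge\Psi(E_{j+1})-\Psi(E_j).$$

A playing phase starts with $\Psi=0$, so its accumulated excess is always nonnegative. If the phase ends, then $E_j<E_*/2$, and its excess is at least $\Lambda E_*/8=LX_*^2$. This offsets the preceding charging phase. Hence $\sum_{j<n}D_j\ge-LX_*^2$ for every $n$.

Finally, $J\ge0$ and the benchmark's running cost is uniformly bounded. An incomplete last interval therefore changes the lower bound by at most a constant. $\blacksquare$

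### D. Proof of Theorem 2(b) and (c)

Take $J=\frac\mu2|z_1|^2+\frac\ell2|z_2|^2$. In the constrained case, also require $u_2=0$. Consider plants with

$$y_1=ku_1,\qquad y_2=\begin{cases}ku_2+\sqrt{k(1+k^2)}\,\phi&\text{(unconstrained)},\\ u_2/(2\delta)+\phi/\sqrt{2\delta}&\text{(constrained)},\end{cases}$$

where $\phi$ is specified below. Put $\alpha=\sqrt{k(1+k^2)}\,u_1$ and $\omega=\rho-1$, and measure costs in units of $\mu/(2k)$. Using $2\delta k=1-k^2$, we obtain

$$s(\tilde z)\ge\tfrac12\tilde\alpha^2-\tfrac12\tilde\phi^2,\qquad J\ge\alpha^2+\omega\phi^2.\tag{19}$$

For every $\phi$, some feasible $u_2$ gives equality in the second bound. The benchmark always uses this $u_2$. Let $q=\omega/\rho$, so that $q^2+\omega(1-q)^2=q$.

*Proof of (c).* The static plant $\phi=1$ has $s(\tilde z)>0$ for nonzero increments. The controller therefore has an equilibrium $\bar z$ with it, whose cost is at least $\omega$.

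Define $z'$ by $\phi'=1-q$ and $|\alpha'|=q'>q$, choosing the sign so that $\alpha'\bar\alpha\le0$. Then (19) gives $s(\bar z-z')>0$. By Lemma 2, some test plant has both points as steady states. As $q'\downarrow q$, the cost of $z'$ tends to $\omega/\rho$. This proves (c).

*Proof of (b).* Let $\varsigma(t)$ take independent, uniform values in $\{-1,1\}$ on the intervals $\mathcal I_j$. For $\eta,\Gamma>0$ and a horizon $T$ that is a multiple of $h$, set $\epsilon^2=\Gamma/T$ and

$$\dot x=-\epsilon^2x+\epsilon\varsigma(t)\alpha,\qquad \phi=1-(\epsilon x-\eta)_+,\qquad x(0)=0.$$

Since $|\tilde\phi|\le\epsilon|\tilde x|$, we have

$$\tilde x\dot{\tilde x}\le\tfrac12\tilde\alpha^2-\tfrac12\epsilon^2\tilde x^2\le s(\tilde z).$$

The plant is admissible, with the same star decomposition as (3).

The benchmark can apply $\alpha=q\varsigma(t)$, which gives $\epsilon x=q(1-e^{-\Gamma t/T})$. Its mean cost does not depend on $T$ or on the signs. It tends to $q=\omega/\rho$ as $\eta\to0$ and $\Gamma\to\infty$. Fix $\eta$ and $\Gamma$ so that $\rho'$ times this mean cost is less than $\omega$.

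Now condition on the controller's random seed. Let $\alpha^0$ be its response to $\phi\equiv1$, which is independent of the signs. Let $t_0$ be the first time at which $\int_0^{t_0}(\alpha^0)^2dt=\omega T$, or $t_0=T$ if this does not occur by time $T$. Set $\alpha^0=0$ after $t_0$.

The state driven by $\alpha^0$ satisfies

$$|\epsilon x^0(t)|\le\Big|\epsilon^2\int_0^te^{\epsilon^2t'}\varsigma(t')\alpha^0(t')\,dt'\Big|.$$

At multiples of $h$, the expression inside the absolute value is a sum of independent centered terms. By Cauchy–Schwarz, its variance is at most

$$\epsilon^4e^{2\Gamma}h\,\omega T=\Gamma^2e^{2\Gamma}h\omega/T.$$

The contribution of an incomplete interval is at most the square root of this quantity. Kolmogorov's maximal inequality now shows that $\sup_{t\le T}|\epsilon x^0(t)|<\eta$ with probability $1-O(1/T)$, uniformly over controllers and seeds.

On this event, the closed loop coincides on $[0,t_0]$ with the one for $\phi\equiv1$. Its cost is then at least $\omega T$ by (19): use the term $\alpha^2$ if $t_0<T$, and the term $\omega\phi^2$ if $t_0=T$. The expected cost is thus at least $\omega T-O(1)$. For large $T$, this exceeds $\rho'$ times the benchmark cost plus $C$. $\blacksquare$
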